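# Where Can a Parzen Window Classifier Be Tied at Every Bandwidth?

Claude

*Autonomous unpublished manuscript*

Technical Report

## Abstract

In Tong and Koller's analysis of maximal margin hyperplanes, a point has score zero at every bandwidth when all of its distances to the training data are balanced between the two classes. We ask which sets occur as the set of such tie points. In the plane the answer is exactly this: the mirrors of a finite reflection group, together with any finite set invariant under the group. In every dimension $D\ge2$, any $k$ prescribed points can be tied by $(k+1)!$ distinct training points. For almost all $k$ points in the plane this size is optimal up to a factor $2^k$ among constructions that use algebraic rotations. In all these dimensions we also determine the tie sets of linearly separable data, and the sets that lie in a tie set of data with algebraic coordinates. As a consequence, no finite array of sensors identifies all finite sets of point sources from unlabeled distances. The best array for $n$ sources has $(\log n)^{1+o(1)}$ sensors.

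## 1 Introduction

Tong and Koller [12] justify the maximal margin hyperplane by comparing it with the decision boundary of a Gaussian Parzen window classifier. Their main tool is the *smallest unbalanced distance* of a point: the first radius at which the point sees different numbers of training instances from the two classes. Some points have no such radius. There the classifier is undecided at every bandwidth, and indeed for every radial kernel. Tong and Koller handle these points as a degenerate case, and observe that they fill a hyperplane when it bisects the data in pairs. We ask what else the set of these *tie points* can be.

The closest earlier work concerns the wave equation, whose stationary points obey the same balance condition. Agranovsky and Quinto describe the stationary sets for compactly supported data in the plane [1], and for finitely supported distributions in any dimension [2]. Our necessary conditions are an elementary case of theirs. In the other direction, a system of mirrors together with any variety of codimension two can be made stationary by a point-supported distribution (Theorem 8 of the announcement of [2]). That construction needs derivatives of point masses. A training set consists of unit masses, and approximating derivatives by differences does not preserve exact ties.

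A second line of work asks how many sensors identify a set of heat sources. Jin and Zhou [7] show that a sensor measures precisely its weighted distances to the sources. They prove that any $Dn+1$ sensors in general position identify $n$ sources, and that some badly placed $Dn$ sensors do not. They point out that a well-designed array might do better. To our knowledge it was not known whether the best array must grow with $n$ at all.

For linear projections in place of distances, it is classical that any $k$ directions fail to distinguish the even and odd vertices of a suitable projected $k$-cube [4, 10]. That argument uses the fact that translations commute. Rotations about different centers do not.

We use two other mechanisms. To tie finitely many points, we write the signed score as an alternating function of the query point and the prescribed points, so that it vanishes when two of them coincide. To tie lines and other flats, we count lattice points. In codimension two the count is borderline, and it succeeds because sums of two squares have density zero. The resulting classification is Theorem 9.1.

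## 2 The Setting

Throughout, $D\ge2$. A *training set* is a pair of disjoint nonempty finite sets $C_0,C_1\subset\mathbb R^D$. We give their points the labels $+1$ and $-1$, and write
$$\mu=\sum_{x\in C_0}\delta_x-\sum_{x\in C_1}\delta_x .$$
Separability is assumed only where stated. Up to a positive factor depending on $\sigma$ and the sample size, the score of [12] is
$$score_\sigma(z)=\Big|\sum_x\mu(x)\,e^{-|z-x|^2/2\sigma^2}\Big|. \tag{1}$$

**Definition 2.1** *A point $z$ is a* tie point *if every sphere centered at $z$, including the sphere of radius zero, contains equally many points of the two classes. The* tie set $T$ *is the set of all tie points.*

Distinct exponentials are linearly independent, so $z\in T$ if and only if $score_\sigma(z)=0$ for all $\sigma>0$.

A *flat* is a nonempty affine subspace. It is *algebraic* if it is defined by equations with real algebraic coefficients. A *finite reflection group* $W$ is a finite group generated by reflections in affine hyperplanes; the trivial group is allowed. Let $M(W)$ be the union of the mirrors of all reflections in $W$, and let $\operatorname{sgn}w$ be the determinant of the linear part of $w$. A point outside $M(W)$ is fixed only by the identity [6, §1.12].

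**Definition 2.2** *A set is* admissible *if it has the form $M(W)\cup Y$, where $W$ is a finite reflection group and $Y$ is a $W$-invariant finite union of flats of codimension at least two. It is* algebraically admissible *if the mirrors and these flats can be taken to be algebraic.*

In the plane, $M(W)$ consists of $m\ge0$ equally spaced concurrent lines, and $Y$ is a finite set.

## 3 Proof Outline

There are five steps.

1. Every tie set is admissible.
2. If a family of training sets ties a set $Z$, and no other tie persists through the family, then the union of a few random members ties exactly $Z$.
3. Antisymmetrization gives such a family when $Y$ is finite. We also prove a lower bound showing why its size is factorial.
4. A counting argument ties any algebraically admissible set.
5. For separable data the ties lie in one hyperplane, where the problem becomes linear.

## 4 What must a tie set look like?

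For a bijection $\phi:C_0\to C_1$, let
$$L_\phi=\{z:\ |z-x|=|z-\phi(x)|\text{ for all }x\in C_0\}.$$

**Lemma 4.1** *The tie set is the union of the sets $L_\phi$. Each nonempty $L_\phi$ is the intersection of at most $D$ perpendicular bisectors of pairs of training points. Every flat contained in $T$ is contained in a single $L_\phi$.*

*Proof.* The first statement restates Definition 2.1. A nonempty intersection of hyperplanes is already the intersection of a subfamily with linearly independent normals, which gives the second. The third holds because a flat is not a finite union of smaller flats. □

**Lemma 4.2** *Every tie set is admissible. If the training points have algebraic coordinates, it is algebraically admissible.*

*Proof.* Let $H\subseteq T$ be a hyperplane and $s$ the reflection in it. Then $H\subseteq L_\phi$ for some $\phi$, so $H$ is the bisector of every pair $x,\phi(x)$. Hence $s\mu=-\mu$. Let $W$ be generated by all such reflections. Then $w\mu=(\operatorname{sgn}w)\mu$ for all $w\in W$. It follows that $T$ is $W$-invariant, and that the hyperplanes in $T$ are exactly the mirrors of $W$.

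Let $U$ be the span of the differences of training points. The normals of the generating mirrors lie in $U$, so the linear part of each $w\in W$ is the identity on $U^\perp$. An element of $W$ fixing every training point is therefore the identity. Thus $W$ acts faithfully on a finite set, and is finite.

Let $Y$ be the union of those maximal flats of $T$ that are not hyperplanes. It is $W$-invariant, and $T=M(W)\cup Y$. Every maximal flat of $T$ is some $L_\phi$. So there are finitely many of them, and they are algebraic when the data are. □

## 5 How can unwanted ties be removed?

**Definition 5.1** *Let $Z$ be a finite union of proper flats. A* family for $Z$ *is a list of distinct analytic semialgebraic maps $x_1,\dots,x_N:\Theta\to\mathbb R^D$, on a connected semialgebraic analytic manifold $\Theta$, with labels $\pm1$ that both occur. We require:*

*(a) For every $\theta\in\Theta$ and $z\in Z$, the labels of the points $x_i(\theta)$ at each given distance from $z$ sum to zero.*

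*(b) For every $z\notin Z$, the functions $r_i(\theta)=|x_i(\theta)-z|^2$ are nonconstant, and $r_i\not\equiv r_l$ whenever $i$ and $l$ have opposite labels.*

A single member of a family may have additional ties. A union of several members could even create new ones, by cancellation between the members. The next lemma shows that a large enough random union has neither defect.

**Lemma 5.2** *If there is a family for $Z$, then the union of some $2D+1$ of its members is a training set whose tie set is exactly $Z$.*

*Proof.* Draw $\theta_0,\dots,\theta_{2D}$ independently from a distribution with a density. A nonzero analytic function on $\Theta$ vanishes with probability zero. The maps $x_i$ are distinct, and by (b) they are nonconstant. So almost surely all the points $x_i(\theta_a)$ are distinct. They form a training set, and $Z\subseteq T$ by (a).

Fix $a$ and condition on the other members. The bisectors of their points have finitely many intersections. Let $L$ be one of these that is not contained in $Z$, and choose $z\in L\setminus Z$. By (b), almost surely $r_1(\theta_a)$ differs from the squared distance from $z$ to every point of the other members, and to every oppositely labeled point of member $a$. This distance is then unbalanced, so $L\not\subseteq T$.

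The event that some such $L$ lies in $T$ is semialgebraic, hence measurable, and by Fubini's theorem it has probability zero. Choose an outcome that avoids this event for every $a$.

By Lemma 4.1, each nonempty $L_\phi$ is cut out by bisectors involving at most $2D$ training points. Some member $a$ contains none of these points. Since $L_\phi\subseteq T$, we conclude that $L_\phi\subseteq Z$. Hence $T=Z$. □

## 6 Points

Let $z_1,\dots,z_k$ be distinct points, and take parameters
$$\theta=(p,h_0,\dots,h_k)\in\Theta=\mathbb R^D\times SO(D)^{k+1}.$$
For each permutation $\pi$ of $\{0,\dots,k\}$, define
$$x_\pi(\theta)=h_{\pi(0)}^{-1}\Big(p-\sum_{j=1}^k h_{\pi(j)}z_j\Big), \tag{2}$$
with label $\operatorname{sgn}\pi$. For any query point $z_0$ we have
$$h_{\pi(0)}(x_\pi-z_0)=p-\sum_{j=0}^k h_{\pi(j)}z_j . \tag{3}$$
On the right side the query point and the prescribed points play the same role. The signed sum in (1) is therefore an alternating function of $z_0,\dots,z_k$. It vanishes at $z_0=z_j$ for the same reason as a determinant with two equal columns. To include mirrors we also antisymmetrize over $W$, which is the standard way of producing them.

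**Lemma 6.1** *Every admissible set $Z=M(W)\cup Y$ with $Y$ finite is a tie set.*

*Proof.* If $Z$ is empty, take classes of different sizes. Otherwise let $Y=\{z_1,\dots,z_k\}$. Consider the maps $wx_\pi$, for $w\in W$, with labels $\operatorname{sgn}w\cdot\operatorname{sgn}\pi$. Both labels occur, because $k\ge1$ or $W$ is nontrivial. We check Definition 5.1, using $|wx_\pi-z|=|x_\pi-w^{-1}z|$.

*Case: $z\in Y$.* For each $w$ there is a $j$ with $w^{-1}z=z_j$. By (3), the permutations $\pi$ and $\pi\circ(0\ j)$ give the same distance. Their labels are opposite.

*Case: $z$ lies on the mirror of a reflection $s\in W$.* The points $wx_\pi$ and $swx_\pi$ are equidistant from $z$ and have opposite labels. This completes (a).

*Case: $z\notin Z$.* The points $w^{-1}z$ are distinct and lie outside $Y$. Define $v=(v_0,\dots,v_k)$ by $v_{\pi(0)}=w^{-1}z$ and $v_{\pi(j)}=z_j$ for $j\ge1$. The tuple $v$ determines both $w$ and $\pi$. By (3),
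$$|wx_\pi-z|^2=\Big|p-\sum_{a=0}^k h_av_a\Big|^2 . \tag{4}$$
This is nonconstant in $p$. If two tuples $v,v'$ give the same function of $\theta$, then $\sum_ah_a(v_a-v_a')=0$ for all rotations $h_a$. Since $D\ge2$, no nonzero vector is fixed by all rotations, so varying one $h_a$ at a time gives $v=v'$.

Thus the functions (4) are pairwise distinct. This proves (b), and also shows that the maps are distinct. Now apply Lemma 5.2. □

**Corollary 6.2** *Any $k\ge1$ points of $\mathbb R^D$ are tie points of a training set with $(k+1)!/2$ points in each class. The training set can be placed inside any given nonempty open set.*

*Proof.* Take $W$ trivial and use a single $\theta$. The points (2) are distinct for $\theta$ in a dense open set. They are all close to a given point $q$ when the $h_a$ are close to the identity and $p$ is close to $q+\sum_jz_j$. □

For linear projections $2^k$ points suffice, so one may ask whether the factorial is wasteful. We identify the plane with $\mathbb C$. If $z_j$ is a tie point, then every training point $x$ has a partner $y\ne x$ in the training set with
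$$y-z_j=\rho\,(x-z_j),\qquad|\rho|=1,\quad\rho\ne1. \tag{5}$$
For a subfield $E\subseteq\mathbb C$, we say that the ties *use rotations from $E$* if for every $x$ and $j$ the partner can be chosen with $\rho\in E$.

By (3), our construction has $\rho=h_{\pi(0)}/h_{\pi(j)}$. Rational points are dense on the unit circle, so the construction can be made to use rotations from $\mathbb Q(i)$. We now show that it is nearly optimal among constructions of this kind.

**Lemma 6.3** *Let $X$ be a nonempty finite set with functions $S,w_1,\dots,w_m:X\to\mathbb C$, where $|S|$ is a positive constant. Suppose that for each $x\in X$ and each $j$ there is a $y\in X$ with*
$$w_j(y)-w_j(x)=S(y)-S(x)\ne0,\qquad w_i(y)=w_i(x)\quad(i\ne j). \tag{6}$$
*Then $S$ takes at least $m+1$ values, and $|X|\ge(m+2)!/2^{m+1}$.*

*Proof.* Both statements are trivial for $m=0$. Let $m\ge1$, and suppose that all values of $S$ occur in a list $s_1,\dots,s_m$. Choose $x$ minimizing $\sum_i\operatorname{Re}(\bar s_iw_i(x))$, and let $S(x)=s_j$. Passing to the point $y$ of (6) changes this sum by
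$$\operatorname{Re}\big(\bar s_j(S(y)-s_j)\big)=-\tfrac12|S(y)-s_j|^2<0 .$$
This contradiction proves the first statement.

We prove the second by induction on $m$. Each nonempty level set of $w_m$ satisfies the hypothesis with $m-1$ in place of $m$. Fix one of them, say $\{w_m=c\}$. On it $S$ takes at least $m$ values. For each such value $s$, equation (6) provides a value $c+\delta$ of $w_m$ with $\delta\ne0$ and $|s+\delta|=|s|$.

Two distinct circles meet in at most two points, so each $\delta$ arises from at most two values $s$. Hence $w_m$ has at least $m/2+1$ nonempty level sets, and
$$|X|\ge\frac{m+2}{2}\cdot\frac{(m+1)!}{2^m}.\qquad\square$$

**Theorem 6.4** *Let $z_1,\dots,z_k\in\mathbb C$ be linearly independent over a subfield $E$. A training set that ties them using rotations from $E$ has at least $(k+1)!/2^k$ points.*

*Proof.* Choose $E$-linear maps $c_i:\mathbb C\to E$ with $c_i(z_j)=\delta_{ij}$. Applying them to (5) gives
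$$c_i(y)-\delta_{ij}=\rho\,\big(c_i(x)-\delta_{ij}\big). \tag{7}$$
Some training point has $c_k\ne0$. Indeed, if $c_k(x)=0$, then the partner of $x$ for $j=k$ has $c_k(y)=1-\rho$. Fix a value $r>0$ taken by $|c_k|$ on the training set, and let $X$ be the set of training points with $|c_k|=r$. On $X$ put
$$S=1/c_k,\qquad w_j=c_j/c_k\quad(j<k).$$
Let $x\in X$ and $j<k$, and let $y$ be the partner of $x$. By (7), $c_k(y)=\rho c_k(x)$. So $y\in X$ and $S(y)\ne S(x)$. Dividing (7) by this identity gives $w_i(y)=w_i(x)$ for $i\ne j$, and $w_j(y)-S(y)=w_j(x)-S(x)$. Lemma 6.3 now applies with $m=k-1$. □

Almost every $k$-tuple is linearly independent over the field of algebraic numbers. For such a tuple, the smallest training set that ties it using algebraic rotations therefore has between $(k+1)!/2^k$ and $(k+1)!$ points.

## 7 Flats

To tie a flat of codimension two, it is enough to balance the classes on every circle having that flat as its axis. We show that a large box of lattice points lies on few such circles.

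Let $F\subset\mathbb R$ be a number field of degree $f$, with ring of integers $\mathcal O$. Fix an integral basis, and let $B(R)$ be the set of elements of $\mathcal O$ whose coordinates have absolute value at most $R$. Thus $|B(R)|\sim(2R)^f$. The next lemma is a standard weak form of Landau's theorem on sums of two squares [8]. Erdős [5] used that theorem to show that a grid has few distinct distances.

**Lemma 7.1** *Let $\delta\in\mathcal O$ be positive. Only $o(R^f)$ elements of $B(R)$ have the form $\alpha^2+\delta\beta^2$ with $\alpha,\beta\in\mathcal O$.*

*Proof.* Since $F$ is real, $-\delta$ is not a square in $F$. By the Chebotarev density theorem [11, Ch. VII, §13], the prime ideals $\mathfrak p$ modulo which $-\delta$ is not a square have Dirichlet density $1/2$. In particular $\sum1/N\mathfrak p$ diverges over these primes.

If such a $\mathfrak p$ divides $\alpha^2+\delta\beta^2$, then it divides both $\alpha$ and $\beta$, and so $\mathfrak p^2$ divides $\alpha^2+\delta\beta^2$. This excludes $N\mathfrak p-1$ residue classes modulo $\mathfrak p^2$. By the Chinese remainder theorem, the upper density of the represented elements is at most
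$$\prod_{\mathfrak p}\Big(1-\frac{N\mathfrak p-1}{(N\mathfrak p)^2}\Big)$$
for any finite set of these primes. This product can be made arbitrarily small. □

We combine this with a pigeonhole argument on subsets, of the kind used for parallel X-rays in [3].

**Lemma 7.2** *Every algebraically admissible set $M(W)\cup Y$ is contained in the tie set of a training set with algebraic coordinates. If the mirrors and flats are defined over a real number field $F$, the training points can be taken in $F^D$.*

*Proof.* Choose such a field $F$. Cover $Y$ by a nonempty finite list of flats of codimension exactly two, all defined over $F$.

Let $L$ be one of these flats, and choose $a\in L\cap F^D$. Choose an orthogonal basis $u_1,\dots,u_D$ of $F^D$ such that $u_3,\dots,u_D$ are parallel to $L$. After clearing denominators, the functions $\ell_i(x)=u_i\cdot(x-a)$ have coefficients in $\mathcal O$. Put $n_i=|u_i|^2$ and
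$$Q(x)=(n_2\ell_1(x))^2+n_1n_2\,\ell_2(x)^2 .$$
We call $(Q(x),\ell_3(x),\dots,\ell_D(x))$ the *$L$-signature* of $x$. For $z\in L$,
$$|x-z|^2=\frac{Q(x)}{n_1n_2^2}+\sum_{i\ge3}\frac{(\ell_i(x)-\ell_i(z))^2}{n_i}. \tag{8}$$
So two points with the same $L$-signature are equidistant from every point of $L$.

On $B(R)^D$, each $\ell_i$ takes values in $B(cR)$ and $Q$ takes values in $B(cR^2)$, for a constant $c$. By Lemma 7.1, the number of $L$-signatures on $B(R)^D$ is
$$o(R^{2f})\cdot O(R^{(D-2)f})=o(R^{Df}). \tag{9}$$

A hyperplane contains at most $|B(R)|^{D-1}$ points of $B(R)^D$. Delete the points on $M(W)$, and keep one point from each $W$-orbit that meets the remainder. This leaves a set $A$ of size
$$N\ge(1-o(1))\,|B(R)|^D/|W|.$$

For each subset of $A$ and each flat $L$ in the list, record how many of its points have each $L$-signature. By (9) there are $m=o(N)$ signatures for $L$, and hence at most $\binom{N+m}{m}=2^{o(N)}$ possible records for $L$. The list of flats is fixed, while $A$ has $2^N$ subsets. For large $R$, two different subsets therefore have the same records for all the flats.

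These two subsets have equal size. Deleting their common points leaves a training set $\nu$, and by (8) it ties every point of $Y$. Now put
$$\mu=\sum_{w\in W}(\operatorname{sgn}w)\,w\nu .$$
By the choice of $A$ the summands have disjoint supports, so $\mu$ is a training set in $F^D$. Each summand ties $Y$, because $Y$ is $W$-invariant. Each reflection in $W$ takes $\mu$ to $-\mu$, so $\mu$ also ties $M(W)$. □

For concurrent lines in dimension at least four, algebraicity can be dropped. We replace the sum in (3) by a product of quaternions.

**Lemma 7.3** *Let $D\ge4$. Any $k\ge1$ distinct lines through the origin are contained in the tie set of a training set of $(k+1)!$ points on the unit sphere.*

*Proof.* Choose a four-dimensional subspace onto which the lines project to distinct lines, and identify it isometrically with the quaternions $\mathbb H$. Let $v_1,\dots,v_k$ be unit quaternions spanning the projected lines. It suffices to find two classes of unit quaternions that have the same multiset of inner products with each $v_j$.

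Let $h_0,\dots,h_k$ be unit quaternions and let $v_0$ be a variable. Given a permutation $\pi$ of $\{0,\dots,k\}$, put $q_{\pi(j)}=v_j$ and $a=\pi(0)$. With indices modulo $k+1$, define the unit quaternion
$$w_\pi=h_{a+1}q_{a+1}\,h_{a+2}q_{a+2}\cdots h_{a-1}q_{a-1}\,h_a .$$
It does not involve $v_0$. The real part of a product is invariant under cyclic shifts, so
$$\langle\bar w_\pi,v_0\rangle=\operatorname{Re}(w_\pi v_0)=\operatorname{Re}(h_0q_0h_1q_1\cdots h_kq_k). \tag{10}$$
When $v_0=v_j$, the right side is the same for $\pi$ and $\pi\circ(0\ j)$. So the points $\bar w_\pi$ with labels $\operatorname{sgn}\pi$ are as required, provided that they are distinct.

Suppose that $w_\pi=w_{\pi'}$ for all choices of the $h_b$. By multilinearity the identity extends to $h_b\in\mathbb H\otimes\mathbb C\cong M_2(\mathbb C)$. Substituting rank-one matrices $h_b=\alpha_b\beta_b^T$ gives
$$w_\pi=\alpha_{a+1}\beta_a^T\prod_{b\ne a}\big(\beta_b^Tq_b\,\alpha_{b+1}\big).$$
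For generic vectors the column space determines $a$. The scalar factors are nonzero bilinear forms in disjoint sets of variables, so their product determines each $q_b$ up to a scalar. No two of the $v_j$ are proportional, and hence $\pi=\pi'$. The $w_\pi$ are thus distinct analytic maps, and they take distinct values for almost every choice of the $h_b$. □

**Corollary 7.4** *Let $u_1,\dots,u_k\in\mathbb R^D$ be nonzero. Suppose that $D\ge4$, or that $D=3$ and the $u_j$ have algebraic coordinates. Then two disjoint nonempty finite subsets of the unit sphere have the same multiset of projections on every $u_j$.*

*Proof.* By Lemma 7.3 or Lemma 7.2, some training set ties all the lines $\mathbb Ru_j$. By Lemma 4.1, each line lies in some $L_\phi$. This $\phi$ preserves both $|x|$ and $x\cdot u_j$. Restrict the two classes to a sphere about the origin that contains a training point, and rescale. □

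This fails for $D=2$. By Lemma 4.2, two lines meeting at an irrational multiple of $\pi$ cannot both be tied.

## 8 Linearly separable data

We now impose the separability assumption of [12]. Here the classical cube construction [4] is enough, once it is combined with Lemma 5.2.

**Lemma 8.1** *A set $Z$ is the tie set of a linearly separable training set if and only if it is a finite union of flats contained in one hyperplane.*

*Proof.* "$\Rightarrow$" By Lemma 4.1, $Z$ is a finite union of flats. If it is nonempty, the classes have equal size, and every $z\in Z$ satisfies
$$0=\sum_x\mu(x)|x-z|^2=\sum_x\mu(x)|x|^2-2z\cdot\sum_x\mu(x)x .$$
Separable classes have different means, so this equation defines a hyperplane.

"$\Leftarrow$" The empty set arises from classes of different sizes, and a hyperplane arises from a single pair of points. Otherwise we may assume that $Z=L_1\cup\dots\cup L_k$, where $k\ge1$ and the $L_j$ are proper subflats of $H=\mathbb R^{D-1}\times\{0\}$.

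For an affine function $\ell(z')=c-2b\cdot z'$ on $H$ with $c>|b|^2$, put $x^\pm(\ell)=\big(b,\pm\sqrt{c-|b|^2}\big)$. For $z=(z',t)$ we have
$$|x^\pm(\ell)-z|^2=|z|^2+\ell(z')\mp2t\sqrt{c-|b|^2}. \tag{11}$$

Take as parameters affine functions $\ell_0,\dots,\ell_k$, where $\ell_j$ vanishes on $L_j$ for $j\ge1$. For $I\subseteq\{1,\dots,k\}$ let $\ell_I=\ell_0+\sum_{j\in I}\ell_j$. The requirement that every $\ell_I$ satisfy $c>|b|^2$ defines a nonempty open convex parameter set $\Theta$. Let $x_I=x^+(\ell_I)$ with label $+1$ when $|I|$ is even, and $x_I=x^-(\ell_I)$ with label $-1$ when $|I|$ is odd. These maps are distinct, because $x^\pm(\ell)$ determines $\ell$.

*Case: $z\in L_j$.* Adding $j$ to $I$ or removing it changes the label and leaves (11) unchanged. This proves (a).

*Case: $z\in H\setminus Z$.* The values $\ell_0(z'),\dots,\ell_k(z')$ can be varied independently, so (b) holds.

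*Case: $z\notin H$.* Let the constant term of $\ell_0$ tend to infinity. Every function (11) tends to infinity, and so does the absolute difference of any two with opposite labels. Again (b) holds.

By Lemma 5.2, a union of members of this family has tie set $Z$. The hyperplane $H$ separates its two classes. □

## 9 Tie sets

We can now state the classification.

**Theorem 9.1** *Let $D\ge2$ and $Z\subseteq\mathbb R^D$.*

1. *If $D=2$, then $Z$ is a tie set if and only if it is admissible.*
2. *In every dimension, a finite union $Z$ of hyperplanes and points is a tie set if and only if it is admissible. In particular, every finite set is a tie set.*
3. *$Z$ is contained in the tie set of a training set with algebraic coordinates if and only if it is contained in an algebraically admissible set.*
4. *$Z$ is the tie set of a linearly separable training set if and only if it is a finite union of flats contained in one hyperplane.*

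*Proof.* Necessity in the first three statements is Lemma 4.2. In statements 1 and 2, an admissible $Z$ is the union of $M(W)$ and the finite $W$-invariant set $Z\setminus M(W)$, so Lemma 6.1 applies. Sufficiency in statement 3 is Lemma 7.2. Statement 4 is Lemma 8.1. □

Let $s_D(n)$ be the least number of fixed sensors in $\mathbb R^D$ such that every $n$-point set is determined by its multisets of distances to the individual sensors. By [7, Theorem 4.1], these multisets carry the same information as the temperature traces of $n$ unit radial heat sources.

**Corollary 9.2** *For fixed $D\ge2$,*
$$(1-o(1))\,\frac{\log n}{\log\log n}\ \le\ s_D(n)\ \le\ O(\log n\,\log\log n).$$

*Proof.* If $(k+1)!\le2n$, Corollary 6.2 gives two sets of equal size at most $n$ that any $k$ given sensors cannot distinguish. Adding common points brings both to size $n$. Hence $(s_D(n)+1)!>2n$, which gives the lower bound.

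The upper bound follows directly from a theorem of Lester and Sørensen [9, Theorem 1.1], which builds on [10] and on work of Hair and Sahai. It states that almost every list of $O(d\log n\log\log n)$ directions in $\mathbb R^d$ determines every $n$-point multiset from its projections. Take $d=D+1$ and lift $x$ to $(x,|x|^2)$. Almost every direction is a multiple of some $(-2z,1)$, and the projection of the lifted point on this vector is $|x-z|^2-|z|^2$. □

## 10 Conclusions and Future Work

A hyperplane of ties always comes from a symmetry of the data. Isolated ties need no symmetry, and can be placed at will. For data with algebraic coordinates, any finite collection of algebraic flats of codimension at least two can be tied as well.

Our results are incomplete in two respects. First, for $D\ge3$, Lemma 7.2 gives containment rather than equality, and it needs algebraic flats. We do not know whether every finite set of real lines in $\mathbb R^3$ can be tied, even when the lines are concurrent. If some concurrent lines cannot, then finitely many projections determine every finite subset of the two-dimensional sphere. By Corollary 7.4, their directions could not all be algebraic.

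Second, Theorem 6.4 restricts the rotations. If its conclusion holds for generic points without that restriction, then $s_2(n)\sim\log n/\log\log n$. Distances would then be more efficient than linear projections, of which more than $\log_2n$ are always needed [4].
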